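# A Counting Proof of the Delay Guarantees for Spatial Quickest Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Srivastava, Pasqualetti and Bullo bound the time that randomly routed vehicles need to detect an anomaly with parallel CUSUM tests. We give a short, self-contained proof of their guarantees for stationary and adaptive routing, with one or several vehicles. The model is theirs: observations are independent with known densities, and delay is measured from a zero statistic. Every upper bound on the delay comes from counting the visits to the anomalous region in two ways. Our bounds involve the exact mean run length of a single CUSUM test. The original guarantees follow when Wald's approximation to this run length is treated as exact, as it is in the original work. For adaptive routing, the resulting bound is linear rather than exponential in the threshold. We also prove the single vehicle delay formula, with a boundary term that vanishes when the vehicle starts at the anomalous region.

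**Index Terms:** quickest detection, CUSUM, vehicle routing, persistent surveillance, stopping times.

## I. Introduction

When a few vehicles watch many regions, the time needed to discover an anomaly depends on two things. One is the number of observations that the detector needs. The other is how often the vehicles return to collect them. Performance guarantees become easy to prove once these are kept apart.

**Our setup and approach.** We work in the model of Srivastava, Pasqualetti and Bullo (2012), henceforth SPB, and use the numbering of their arXiv version. Their main result is a delay guarantee for square-root routing. It comes in three forms: stationary with one vehicle (Theorem 6), stationary with several vehicles (Theorem 8), and adaptive (Theorem 10). We prove all three.

The mean number $s_k$ of observations needed at region $k$ does not depend on the routing. If every iteration selects that region with conditional probability at least $\alpha$, detection therefore takes at most $s_k/\alpha$ iterations on average. For a stationary policy, $\alpha$ is given. For the adaptive policy, $\alpha$ can be read off at once, because its adaptive priors never leave $[1/2,1)$.

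**Related work.** SPB obtain their stationary guarantees from an exact delay formula, for which they adapt the CUSUM analysis of Siegmund (1985), and from a Lagrangian calculation. Their adaptive guarantee has a separate and longer proof. It bounds recurrence times, replaces the statistic by its expected evolution, sums two geometric series, and applies Jensen's inequality twice. We know of no other proof of these three guarantees. Agharkar and Bullo (2016) treat routing by a fixed Markov chain, expressing the delay through first passage times. Both papers make use of the local run length.

Our tools are classical. Identity (2) below is the argument behind the equation of Wald (1944). The square-root allocation is due to Kleinrock (1964); Cohen et al. (2013) and Mahmoody et al. (2015) use it in detection problems. In the lower bounds we keep SPB's idea of charging each round its shortest processing time.

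**Paper contributions.** The contributions are threefold. First, we prove one counting lemma that serves stationary and adaptive routing alike, and merge SPB's two lower bound arguments into one (Section III).

Second, we prove the stationary guarantees for any number of vehicles at once, without the exact delay formula and with some smaller constants (Section IV). We prove that formula separately and identify the initial condition it needs.

Third, we reduce the adaptive guarantee to a one-line estimate (Section V). This is the largest simplification: none of the four steps listed above remains, and the bound holds for the actual random statistic.

## II. Problem Setup

There are $n$ regions $\mathcal R_1,\dots,\mathcal R_n$ and $m<n$ vehicles. From time zero, each vehicle makes one uninterrupted *visit* after another. In a visit it selects a region, travels there, and collects and delivers one observation. A routing policy makes the selections using the past and auxiliary randomization. Starting regions are arbitrary. We assume that:

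- **(A1)** travel from $\mathcal R_i$ to $\mathcal R_j$ takes time $d_{ij}\in[0,d_{\max}]$;
- **(A2)** the processing times at $\mathcal R_k$ are positive and i.i.d., with finite mean $\bar T_k$;
- **(A3)** the nominal and anomalous densities $f_k^0,f_k^1$ are known, have the same support, and have Kullback–Leibler divergence $\mathcal D_k=\mathcal D(f_k^1,f_k^0)\in(0,\infty)$; and
- **(A4)** observations, processing times, starting regions and auxiliary randomization are mutually independent.

The observations from each region are numbered in order of delivery, with ties broken by vehicle index. When we study the delay at $\mathcal R_k$, its observations have density $f_k^1$ from time zero. The other regions may be nominal or anomalous.

The *ensemble CUSUM algorithm* keeps a statistic $\Lambda^k$ for each region, initially zero. An observation $y$ from $\mathcal R_k$ causes the update

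$$\Lambda^k\leftarrow\Big(\Lambda^k+\log\frac{f_k^1(y)}{f_k^0(y)}\Big)^+ .$$

When $\Lambda^k$ exceeds the threshold $\eta>0$, an alarm is raised and $\Lambda^k$ is reset to zero. Let $\delta_k$ be the time of the first alarm at $\mathcal R_k$. For positive weights $w_k$ with sum one, the *average detection delay* is $\delta_{\rm avg}=\sum_k w_k\mathbb E[\delta_k]$. The infima of $\mathbb E[\delta_k]$ and $\delta_{\rm avg}$ over all policies are $\delta_k^{m\text{-min}}$ and $\delta_{\rm avg}^{m\text{-min}}$.

Under a *stationary* policy, all selections are independent, and vehicle $r$ selects $\mathcal R_k$ with a fixed probability $q_k^r$. We put $Q_k=\sum_r q_k^r$, so that $\sum_kQ_k=m$. The infimum of $\delta_{\rm avg}$ over stationary policies is $\delta^*_{\rm avg}$.

Subscripts $\min$ and $\max$ denote extrema over regions, and we write

$$L=\bar T_{\max}+d_{\max},\qquad p=\lceil n/m\rceil .$$

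Let $\bar T_k^{(m)}$ be the expected minimum of $m$ independent processing times at $\mathcal R_k$. Let $\bar T_{\rm one}$ be the least expected minimum of $m$ independent processing times, over all choices of $m$ regions with repetition allowed.

## III. Spatial Quickest Detection

We first isolate the only property of the detector that we need. We then bound the delay from above and from below.

### A. Quickest change detection

Let $M_k$ be the number of observations *from $\mathcal R_k$* up to its first alarm, and put $s_k=\mathbb E[M_k]$. Since $M_k$ is a function of the observation sequence at $\mathcal R_k$ alone, $s_k$ does not depend on the routing. It is also finite. Indeed, the log-likelihood ratio exceeds some $\varepsilon>0$ with positive probability, and $\lfloor\eta/\varepsilon\rfloor+1$ consecutive such values force an alarm.

**Remark 1 (*Wald's approximation*).** As a standing convention, SPB treat the approximation

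$$s_k=\bar\eta/\mathcal D_k,\qquad \bar\eta=e^{-\eta}+\eta-1, \tag{1}$$

as exact (their Section III-A). Our lemmas and theorems hold for the true $s_k$. We make the substitution (1) only to recover their formulas. □

We use one fact about random sums. If $N\le\infty$ is a stopping time for a filtration $(\mathcal F_\tau)_{\tau\ge0}$ and $Z_\tau\ge0$, then

$$\mathbb E\sum_{\tau=1}^N Z_\tau=\mathbb E\sum_{\tau=1}^N\mathbb E[Z_\tau\mid\mathcal F_{\tau-1}]. \tag{2}$$

This holds term by term, because $\{\tau\le N\}\in\mathcal F_{\tau-1}$.

### B. Ensemble CUSUM algorithm

For a single vehicle, let $X_\tau$ be the region of its $\tau$-th visit and $\mathcal F_\tau$ the history through that visit. Let $N_k$ be its total number of visits up to the first alarm at $\mathcal R_k$.

**Lemma 1 (*Counting visits*).** *For a single vehicle, suppose that $\mathbb P(X_\tau=k\mid\mathcal F_{\tau-1})\ge\alpha>0$ for every $\tau$. Then*

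$$\mathbb E[N_k]\le s_k/\alpha\qquad\text{and}\qquad\mathbb E[\delta_k]\le Ls_k/\alpha .$$

*The first bound is an equality if the conditional probability always equals $\alpha$.*

*Proof.* Up to the alarm, $\mathcal R_k$ is visited at most $M_k$ times, and exactly $M_k$ times if $N_k<\infty$. By (2),

$$\alpha\,\mathbb E[N_k]\le\mathbb E\sum_{\tau=1}^{N_k}\mathbf 1\{X_\tau=k\}\le s_k .$$

Thus $N_k<\infty$ almost surely, and the second inequality is an equality. So is the first if the probability always equals $\alpha$. Each visit has conditional mean duration at most $L$, so (2) also gives $\mathbb E[\delta_k]\le L\,\mathbb E[N_k]$. ∎

The next lemma contains Lemma 3 and Theorem 7 of SPB. It is needed only for comparisons with optimal policies.

**Lemma 2 (*Lower bounds*).** *With $m$ vehicles:*

1. *every policy satisfies $\mathbb E[\delta_k]\ge s_k\bar T_k^{(m)}/m$;*
2. *every stationary policy satisfies $\mathbb E[\delta_k]\ge s_k\bar T_{\rm one}/Q_k$, both sides being infinite if $Q_k=0$.*

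*Proof.* Draw in advance a table with one column per vehicle, each entry giving the region and processing time of a visit. For statement 1, row $b$ describes each vehicle's $b$-th visit *to $\mathcal R_k$*, whether or not that visit is ever made. For statement 2, with $Q_k>0$, it describes each vehicle's $b$-th visit. In both cases the rows are i.i.d. and independent of $M_k$.

Let $A_b$ count the entries of row $b$ at $\mathcal R_k$, and let $u_b$ be the shortest time in that row. Let $B$ be the first index with $A_1+\dots+A_B\ge M_k$. The first $B-1$ rows supply too few observations, so by the time of the alarm some vehicle has completed its first $B$ entries. Hence $\delta_k\ge u_1+\dots+u_B$. Applying (2) to the filtration generated by $M_k$ and the successive rows gives

$$s_k\le\mathbb E[B]\,\mathbb E[A_1],\qquad \mathbb E[\delta_k]\ge\mathbb E[B]\,\mathbb E[u_1].$$

In the first case $A_1=m$ and $\mathbb E[u_1]=\bar T_k^{(m)}$. In the second, $\mathbb E[A_1]=Q_k$, and conditioning on the regions in the row gives $\mathbb E[u_1]\ge\bar T_{\rm one}$. ∎

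## IV. Randomized Ensemble CUSUM Algorithm

This section concerns stationary routing. We first record the exact single vehicle delay. We then prove the performance guarantees, which do not use it.

### A. Analysis for single vehicle

**Theorem 3 (*Single vehicle delay*).** *Let one vehicle start at region $X_0$ and follow a stationary policy $\boldsymbol q$ with $q_k>0$. Put $h(i)=\sum_jq_jd_{ij}$. Then:*

1. $\mathbb E[N_k]=s_k/q_k$;
2. $\displaystyle\mathbb E[\delta_k]=\Big(\sum_iq_i\bar T_i+\sum_{i,j}q_iq_jd_{ij}\Big)\mathbb E[N_k]+\mathbb E[h(X_0)]-h(k)$.

*Proof.* Statement 1 is the equality case of Lemma 1. Visit $\tau$ has conditional mean duration $\sum_iq_i\bar T_i+h(X_{\tau-1})$. Since $X_{N_k}=k$,

$$\sum_{\tau=1}^{N_k}h(X_{\tau-1})=h(X_0)-h(k)+\sum_{\tau=1}^{N_k}h(X_\tau).$$

Apply (2) first to the durations and then to $h(X_\tau)$, whose conditional mean is $\sum_{i,j}q_iq_jd_{ij}$. ∎

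**Remark 2 (*Starting region*).** With (1) and $X_0=k$, this is Theorem 4 of SPB. Their statement specifies no starting region and has no boundary term. That term is at most $d_{\max}$ in absolute value, but it cannot always be dropped, even if $X_0$ has law $\boldsymbol q$. For two regions at unit distance with $d_{11}=d_{22}=0$, $\boldsymbol q=(3/4,1/4)$ and $k=1$, it equals $3/8-1/4=1/8$. The guarantees below hold for all starting regions. □

### B. Design for single and multiple vehicles

Partition the regions into sets $\mathcal S^1,\dots,\mathcal S^m$ of at most $p$ regions each, and assign $\mathcal S^r$ to vehicle $r$. Each vehicle and its set form a single vehicle system, to which Lemma 1 applies. Put

$$c_k=\sqrt{w_ks_k},\quad C_r=\sum_{k\in\mathcal S^r}c_k,\quad C=\sum_kc_k,\quad W=\sum_kc_k^2,\quad \kappa=\frac{m\max_rC_r}{C}.$$

In the *efficient stationary policy* $\boldsymbol q^\dagger$, vehicle $r$ selects $k\in\mathcal S^r$ with probability $c_k/C_r$.

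**Theorem 4 (*Efficient stationary policy*).** *For $1\le m<n$ and every such partition:*

1. $\delta_{\rm avg}(\boldsymbol q^\dagger)\le L\sum_rC_r^2\le LpW$;
2. *every stationary policy satisfies $\delta_{\rm avg}\ge\bar T_{\rm one}C^2/m$;*
3. $\displaystyle\frac{\delta_{\rm avg}(\boldsymbol q^\dagger)}{\delta^*_{\rm avg}}\le\frac{\kappa L}{\bar T_{\rm one}}$ *and* $\displaystyle\frac{\delta_{\rm avg}(\boldsymbol q^\dagger)}{\delta_{\rm avg}^{m\text{-min}}}\le\frac{mpL}{\bar T^{(m)}_{\min}}$;
4. $\displaystyle\frac{\mathbb E[\delta_k(\boldsymbol q^\dagger)]}{\delta_k^{m\text{-min}}}\le\frac{mL}{\bar T_k^{(m)}}\,\frac{\sqrt{pW}}{c_k}$ *for every $k$;*
5. *if $m=1$, the bound $\delta_{\rm upper}(\boldsymbol q)=L\sum_kc_k^2/q_k$ attains its minimum $LC^2$ at $\boldsymbol q^\dagger$.*

*Proof.* Lemma 1 gives

$$\mathbb E[\delta_k(\boldsymbol q^\dagger)]\le Ls_kC_r/c_k\qquad(k\in\mathcal S^r). \tag{3}$$

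The Cauchy–Schwarz inequality and $\sum_kQ_k=m$ give

$$C_r^2\le p\sum_{k\in\mathcal S^r}c_k^2,\qquad C^2\le m\sum_k\frac{c_k^2}{Q_k}. \tag{4}$$

For statement 1, sum (3) with weights $w_k$ and use the first inequality in (4). For statement 2, sum the stationary bound of Lemma 2 with the same weights and use the second.

Summing the general bound of Lemma 2 gives $\delta_{\rm avg}^{m\text{-min}}\ge\bar T_{\min}^{(m)}W/m$. Also $\sum_rC_r^2\le\kappa C^2/m$. Statement 3 now follows from statements 1 and 2 by division.

For statement 4, divide (3) by the general bound of Lemma 2 and use $C_r\le\sqrt{pW}$. Statement 5 is the second inequality in (4) for $m=1$, which is an equality at $q_k=c_k/C$. ∎

**Remark 3 (*Theorems 6 and 8 of SPB*).** Under (1), $c_k^2=\bar\eta w_k/\mathcal D_k$. Thus $\boldsymbol q^\dagger$ is SPB's policy, and statement 2 is their Theorem 8(ii). Since $n\le mp\le2n$, we also have

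$$W\le\frac{\bar\eta}{\mathcal D_{\min}},\qquad 1\le mp\,w_{\max},\qquad \kappa\le\frac{2c_{\max}}{c_{\min}}\le\frac{4c_{\max}^2}{c_{\min}^2}\le\frac{4w_{\max}\mathcal D_{\max}}{w_{\min}\mathcal D_{\min}}.$$

The four upper bounds in statements 1, 3 and 4 are therefore at most, in order,

$$\frac{mp^2w_{\max}\bar\eta L}{\mathcal D_{\min}},\qquad \frac{4w_{\max}L\,\mathcal D_{\max}}{w_{\min}\bar T_{\rm one}\mathcal D_{\min}},\qquad \frac{m^2pL\,\mathcal D_{\max}}{\bar T_{\min}^{(m)}\mathcal D_{\min}},\qquad \frac{mL}{\bar T_k^{(m)}}\sqrt{\frac{p\,\mathcal D_k}{w_k\mathcal D_{\min}}}.$$

These are the remaining bounds of their Theorem 8.

For $m=1$ we have $\kappa=1$, $p=n$, $\bar T_{\rm one}=\bar T_{\min}$ and $\bar T_k^{(1)}=\bar T_k$. Statements 5 and 2 are then their Theorem 6(i) and (ii). The first ratio in statement 3 is at most $L/\bar T_{\min}$. Together with the last two expressions above, this gives their Theorem 6(iii) and (iv). □

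## V. Adaptive Ensemble CUSUM Algorithm

SPB's adaptive policy $\boldsymbol a_{\rm part}$ uses a partition as in Section IV-B. Before each visit, vehicle $r$ reads the current statistics and selects $k\in\mathcal S^r$ with probability

$$q_k=\frac{\sqrt{\pi_k/\mathcal D_k}}{\sum_{j\in\mathcal S^r}\sqrt{\pi_j/\mathcal D_j}},\qquad\text{where }\ \pi_j=\frac{e^{\Lambda^j}}{1+e^{\Lambda^j}}.$$

Put $a_k=(p-1)\sqrt{\mathcal D_k/\mathcal D_{\min}}$.

**Theorem 5 (*Adaptive policy*).** *For every threshold $\eta>0$ and every region $\mathcal R_k$,*

$$\mathbb E[\delta_k(\boldsymbol a_{\rm part})]\le(1+\sqrt2\,a_k)\,s_kL .$$

*Proof.* CUSUM statistics are nonnegative, so $1/2\le\pi_j<1$ at all times. Hence

$$\frac1{q_k}=1+\sum_{j\in\mathcal S^r\setminus\{k\}}\sqrt{\frac{\pi_j\mathcal D_k}{\pi_k\mathcal D_j}}\le1+\sqrt2\,a_k ,$$

and Lemma 1 applies. ∎

**Remark 4 (*Theorem 10 of SPB*).** Their bound is

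$$\bigg(\frac{\bar\eta}{\mathcal D_k}+2a_k\frac{e^{\eta/2}(1-e^{-\bar\eta/2})}{1-e^{-\mathcal D_k/2}}+a_k^2\frac{e^{\eta}(1-e^{-\bar\eta})}{1-e^{-\mathcal D_k}}\bigg)L. \tag{5}$$

Since $0<\bar\eta<\eta$, we have $e^{\eta/2}(1-e^{-\bar\eta/2})\ge e^{\bar\eta/2}-1\ge\bar\eta/2$. Also $1-e^{-\mathcal D_k/2}\le\mathcal D_k/2$. The middle term is therefore at least $2a_k\bar\eta/\mathcal D_k$. Under (1), Theorem 5 thus implies (5), even with its last term deleted.

SPB state (5) for the expected evolution of the statistics. Our proof uses only that the numbers entering $\pi_j$ are nonnegative, so it covers routing by the actual statistics and by their means alike. □

## VI. Numerical Results

We compare the two adaptive bounds on data from SPB's Example 5.

**Example 1 (*Size of the bounds*).** Take one vehicle, four regions, threshold $\eta=5$, and densities $\mathcal N(0,1)$ and $\mathcal N(1,1)$ at every region. Then $\mathcal D_k=1/2$ and $a_k=3$, and (1) gives $s_k\approx8.01$. Theorem 5 gives about $42L$, whereas (5) is about $3627L$. □

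## VII. Conclusions

The stationary and adaptive guarantees of SPB share one explanation: a floor on the probability of selecting a region converts its local run length into a delay bound. For stationary routing, one lower bound argument and the Cauchy–Schwarz inequality then give the approximation factors. For adaptive routing, nonnegativity of the statistics supplies the floor, so their trajectories never have to be studied. By Lemma 2, the resulting linear dependence on $s_k$ cannot be improved. SPB's conjecture that the average delay has a unique critical point is neither used nor addressed here.

## References

P. Agharkar and F. Bullo. Quickest detection over robotic roadmaps. *IEEE Transactions on Robotics*, 32(1):252–259, 2016.

E. Cohen, A. Hassidim, H. Kaplan, Y. Mansour, D. Raz, and Y. Tzur. Probe scheduling for efficient detection of silent failures. arXiv:1302.0792, 2013.

L. Kleinrock. *Communication Nets: Stochastic Message Flow and Delay*. McGraw-Hill, 1964.

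A. Mahmoody, E. M. Kornaropoulos, and E. Upfal. Optimizing static and adaptive probing schedules for rapid event detection. arXiv:1509.02487, 2015.

D. Siegmund. *Sequential Analysis: Tests and Confidence Intervals*. Springer, 1985.

V. Srivastava, F. Pasqualetti, and F. Bullo. Stochastic surveillance strategies for spatial quickest detection. arXiv:1210.3438, 2012. Journal version: *International Journal of Robotics Research*, 32:1438–1458, 2013.

A. Wald. On cumulative sums of random variables. *Annals of Mathematical Statistics*, 15(3):283–296, 1944.
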